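# Stability and Memorization in Warm-Started Free Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Free adversarial training updates the weights and the adversarial perturbations simultaneously. Cheng, Fu and Farnia proved that its generalization gap after $T$ iterations on $n$ samples is $O(T^q/n)$ with $q<1$. Their version of the method redraws the perturbations for every mini-batch, whereas the original method carries them over. We show that the guarantee fails without the reset, and we locate the failure. Let $m$ be the number of replays, $\alpha_\delta$ the attack step relative to the radius $\varepsilon$, $\beta$ the smoothness, and $1/\psi$ a lower bound on the attack gradient. The warm-started method has a phase transition at $\varepsilon\psi\beta=\Theta(\min\{1,m\alpha_\delta\})$. Below it, we prove an $O(T^q/n)$ stability bound. Above it, the worst-case generalization gap is $\Theta(T/n)$ for $T=O(n)$, which is constant after one pass. The lower bound holds for a loss that is strongly convex in the weights and on which vanilla adversarial training has zero gap. In particular, lowering the attack step can destroy generalization. When the carried perturbation is damped by a factor $\rho$ with $\rho^2+(m\alpha_\delta)^2\le1$, we determine the threshold exactly.

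## 1 Introduction

Adversarial training (AT) fits a model to worst-case perturbations of its training data (Madry et al., 2018). It is expensive, and it overfits more than standard training does (Rice et al., 2020). Free AT (Shafahi et al., 2019) lowers the cost by replaying each mini-batch $m$ times and using every backward pass to update both the weights and the perturbations.

Cheng et al. (2024) gave evidence that Free AT also reduces overfitting. For smooth nonconvex-nonconcave losses and Euclidean attacks, they bounded its generalization gap by $O(T^q/n)$ with $q<1$. The gap thus vanishes for any fixed number of passes, and the exponent improves as the attack step decreases.

Their algorithm draws fresh perturbations whenever the mini-batch changes. Algorithm 1 of Shafahi et al. (2019) instead sets the perturbations to zero once, and warm-starts each mini-batch from the previous one. With resets, a sample can affect the future only through the weights, whose step sizes vanish. With warm starts, it can also act through a variable whose step size is constant. We ask whether the guarantee extends to this case.

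The answer depends on the attack length per mini-batch, $s=m\alpha_\delta$, and on the curvature ratio $\kappa=\varepsilon\psi\beta$. Informally, the perturbation forgets its past when it is projected back onto the ball. For small $s$, the random changes of sample produce forgetting at a rate of order $s^2$ per mini-batch, while curvature can amplify differences at rate $s\kappa$. We prove that this comparison decides the worst-case generalization gap. Our contributions are:

- A stability bound $O(T^q/n)$ for warm-started Free AT when $\kappa\le\min\{1,s\}/16$ or $\kappa\le1-7/\sqrt s$.
- A tight lower bound $\Omega(T/n)$ on its actual generalization gap when $\kappa>\min\{1,s/2\}$ and $T=O(n)$, in dimension $O(n\log n)$.
- The exact threshold $\rho(1+\alpha_\delta\kappa)^m=1$ for warm starts damped by a factor $\rho\le\sqrt{1-s^2}$.

## 2 Related Work

**Stability in Adversarial Training:** Uniform stability is due to Bousquet and Elisseeff (2002), and Hardt et al. (2016) applied it to SGD. Xing et al. (2021) and Xiao et al. (2022) proved upper and lower stability bounds for vanilla AT. As in Bassily et al. (2020), the additional instability in their examples comes from nonsmoothness. Our adversarial loss is smooth, and we bound the gap itself from below. Tian and Mao (2025) bound the gap through the expansiveness of the attack. In these works, and in Cheng et al. (2024), the attack retains no state between mini-batches. Farnia and Ozdaglar (2021) and Lei et al. (2021) allow a persistent maximization variable, but their nonconvex-nonconcave bounds use small step sizes for both players.

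**Warm Starts:** Wong et al. (2020) and Jia et al. (2022) study initialization from the previous mini-batch empirically. In bilevel optimization, Vicol et al. (2022) observed that warm-started inner variables can retain information about the outer objective. We know of no earlier generalization bound, upper or lower, for Free AT with carried perturbations.

**Techniques:** Our upper bound uses the burn-in argument of Hardt et al. (2016) and the one-step estimates of Cheng et al. (2024). It adds contraction at the boundary, a phenomenon known for synchronously coupled reflected Brownian motions (Burdzy et al., 2006). Our lower bound uses nearly orthogonal codewords as in Feldman (2016). Encoding the sample in an iterate appears in Schliserman et al. (2024). Here the encoding is performed by a smooth attack with limited curvature.

## 3 Preliminaries

Let $h(w,\delta;z)$ be the loss of weights $w\in W$ on a sample $z$ under a perturbation $\delta\in\Delta=\{\delta:\|\delta\|\le\varepsilon\}$. All norms are Euclidean. The adversarial loss is $h_{\max}(w;z)=\max_{\delta\in\Delta}h(w,\delta;z)$. Write $R(w)$ for its mean under a distribution $\mathcal D$, and $R_S(w)$ for its mean on a sample $S\sim\mathcal D^n$. The generalization gap of an algorithm $A$ is
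$$\mathcal E_{\rm gen}(A)=\mathbb E_{S,A}\big[R(A(S))-R_S(A(S))\big].$$

### 3.1 Free Adversarial Training with Warm Starts

The algorithm keeps one perturbation for each of the $b$ positions in a mini-batch. We call these positions *slots*.

> **Algorithm 1: Warm-started Free AT, $A_\rho$**
>
> **Input:** sample $S$, initial weights $w=w_0$, weight steps $\alpha_{w,t}$, attack step $\alpha_\delta\in(0,1]$, replays $m$, batch size $b$, iterations $T$, damping factor $\rho\in(0,1]$.
>
> 1. Set $\delta_1,\dots,\delta_b\gets0$.
> 2. For $t=1,\dots,T/m$:
>    - Draw a uniformly random ordered list of $b$ distinct indices, with samples $z_1,\dots,z_b$.
>    - Set $\delta_j\gets\rho\delta_j$ for every $j$.
>    - Repeat $m$ times, evaluating all gradients before updating:
> $$w\gets w-\frac{\alpha_{w,t}}b\sum_j\nabla_wh(w,\delta_j;z_j),\qquad \delta_j\gets\mathcal P_\Delta\Big(\delta_j+\alpha_\delta\varepsilon\frac{\nabla_\delta h(w,\delta_j;z_j)}{\|\nabla_\delta h(w,\delta_j;z_j)\|}\Big).$$
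> 3. Return $w$.

Here $\mathcal P_\Delta$ is the projection onto $\Delta$. The method $A_1$ uses the warm start of Shafahi et al., with the Euclidean attack and sampling scheme of Cheng et al. Replacing $\delta_j\gets\rho\delta_j$ by a uniform draw from $\Delta$ gives the method of Cheng et al., which we call $A_{\rm Reset}$. Vanilla AT takes each weight gradient at an exact maximizer $\delta$.

Throughout, we write
$$a=\alpha_\delta,\qquad s=ma,\qquad K=T/m.$$

## 4 Stability and Generalization in Free AT

**Definition 1.** An algorithm $A$ is *$\epsilon$-uniformly stable* if $\mathbb E_A[h_{\max}(A(S);z)-h_{\max}(A(S');z)]\le\epsilon$ for all $z$ and all $S,S'$ differing in one entry.

**Theorem 1** (Hardt et al., 2016, Theorem 2.2). *An $\epsilon$-uniformly stable algorithm satisfies $|\mathcal E_{\rm gen}|\le\epsilon$.*

We take $W$ to be a convex set containing the iterates. The following are assumed on $W\times\Delta$, for every $z$.

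**Assumption 1.** The loss $h$ takes values in $[0,1]$ and is $L$-Lipschitz in $(w,\delta)$.

**Assumption 2.** The gradient of $h$ in $(w,\delta)$ is $\beta$-Lipschitz.

**Assumption 3.** The attack gradient satisfies $\|\nabla_\delta h\|\ge1/\psi$.

These are the assumptions of Cheng et al., except that they impose the third only at the points visited in training. Our example satisfies it everywhere. Set $\kappa=\varepsilon\psi\beta$.

**Theorem 2** (Cheng et al., 2024, Theorem 4). *Under Assumptions 1–3, if $\alpha_{w,t}\le c/(mt)$, then*
$$\mathcal E_{\rm gen}(A_{\rm Reset})=O\big(K^{\lambda_0/(\lambda_0+1)}/n\big),\qquad \lambda_0=\beta c\,(1+\beta c/m+a\kappa)^{m-1}.$$

A given index is drawn with probability at most $bK/n$. All the methods above therefore satisfy the trivial bound
$$|\mathcal E_{\rm gen}|\le bK/n.\tag{1}$$
Theorem 2 improves on (1) polynomially for every $a$, $m$ and $\kappa$.

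## 5 Generalization Bounds for Warm-Started Free AT

We first give conditions under which the reset is unnecessary. Proofs are in Appendix A.

**Theorem 3 (Stability bound for $A_\rho$).** *Let Assumptions 1–3 hold and let $\alpha_{w,t}\le c/(mt)$. Suppose that either*

1. *$\rho=1$ and $\kappa\le\kappa_-:=\max\{\min\{1,s\}/16,\ 1-7/\sqrt s\}$, or*
2. *$\rho(1+a\kappa)^m<1$.*

*Then $A_\rho$ is $\epsilon$-uniformly stable, and hence $|\mathcal E_{\rm gen}(A_\rho)|\le\epsilon$, for*
$$\epsilon=C\,K^{\lambda/(\lambda+1)}/n,\qquad\lambda=\Gamma\beta c.$$
*Here $\Gamma$ depends only on $a,m,\rho,\kappa$, and $C$ is independent of $n$, $K$ and the dimensions.*

The threshold in the lower bound comes from a planar recursion. It describes an attack that moves perpendicularly to the perturbation it inherits. Start from $(\varphi_0,\nu_0)=(\rho,0)$ and set, for $1\le i\le m$,
$$r_i=\max\{1,\|(\varphi_{i-1},\nu_{i-1}+a)\|\},\qquad(\varphi_i,\nu_i)=(\varphi_{i-1},\nu_{i-1}+a)/r_i.\tag{2}$$
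The inherited part shrinks by the factor $\varphi_m\in(0,1)$. Define $\kappa_+$ as the curvature that offsets this shrinkage:
$$(1+a\kappa_+)^m\varphi_m=1.\tag{3}$$

**Theorem 4 (Lower bound on the gap of $A_\rho$).** *Fix $a,m,b,\rho,c,\varepsilon,\psi,\beta,L$ and $E_0\ge1$. Suppose that $\kappa>\kappa_+$, and that*
$$\varepsilon(1+\kappa)/\psi\le1/5,\qquad 2(1+\kappa)/\psi\le L.\tag{4}$$
*There are constants $c_0,K_0>0$ with the following property. For all $n\ge b$ and $K_0\le K\le E_0n$, there are a distribution and a loss satisfying Assumptions 1–3, with $w$ and $\delta$ of dimension $O(n\log n)$, such that for $w_0=0$ and $\alpha_{w,t}=c/(mt)$,*
$$\mathcal E_{\rm gen}(A_\rho)\ge c_0K/n.$$
*Moreover, $h$ and $h_{\max}$ are smooth and strongly convex in $w$, with constants independent of $n$ and $K$. Vanilla AT returns the population minimizer and has zero gap.*

Condition (4) only fixes the scale of the loss. Every $\kappa$ is compatible with it, since $\beta$ and $1/\psi$ can be scaled down together. By (1), the lower bound is optimal up to a constant factor.

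**Corollary 1 (Phase transition).** *For $\rho=1$ we have $\kappa_+<1$ and $\kappa_+\le s/2$. Consequently, under (4) and with $\alpha_{w,t}=c/(mt)$, the worst-case gap of $A_1$ after one pass, $K=\lceil n/b\rceil$, is*
$$n^{-\Omega(1)}\ \text{ if }\ \kappa\le\kappa_-,\qquad\qquad\Theta(1)\ \text{ if }\ \kappa\ge1\text{ or }\kappa>s/2.$$

The two thresholds differ by a factor of at most 16, and both tend to 1 as $s\to\infty$.

**Remark 1.** Theorem 2 applies to the loss of Theorem 4. After one pass on this one problem, the gap is zero for vanilla AT, polynomially small for $A_{\rm Reset}$, and constant for $A_1$. Simultaneous updates alone therefore do not account for Theorem 2.

**Remark 2.** With resets, a smaller attack step can only improve the exponent in Theorem 2. With warm starts the effect can be the opposite. Fix $m$ and $\kappa\le1/16$. The one-pass gap vanishes for every $\alpha_\delta\in[16\kappa/m,1]$, but its worst case is constant for every $\alpha_\delta<2\kappa/m$.

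**Remark 3.** The construction works as follows. At curvature $\kappa_+$, one block of coordinates of $\delta$ neither grows nor shrinks over a mini-batch. Small bumps in the loss can then steer this block. It stores the sum of the codewords of the $N$ latest prefixes of the sample sequence. One update changes the sum by $O(1)$, whereas unrelated sums are at distance $\Omega(\sqrt N)$. Steering thus needs only $O(N^{-1/2})$ additional curvature, which is why every $\kappa>\kappa_+$ suffices. After $\Theta(K)$ samples, one codeword is held fixed long enough for the weights to copy it.

## 6 Damped Warm Starts

Theorem 3 suggests a remedy that keeps part of the warm start: shrink the perturbation between mini-batches. Any $\rho<(1+a\kappa)^{-m}$ restores stability. In the following range, this amount of damping is also necessary.

**Corollary 2 (Exact threshold).** *Suppose that $\rho^2+s^2\le1$, that (4) holds, and that $\alpha_{w,t}=c/(mt)$. The worst-case gap of $A_\rho$ after one pass is*
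$$n^{-\Omega(1)}\ \text{ if }\ \rho(1+\alpha_\delta\varepsilon\psi\beta)^m<1,\qquad\qquad\Theta(1)\ \text{ if }\ \rho(1+\alpha_\delta\varepsilon\psi\beta)^m>1.$$

## 7 Conclusion

Resetting the perturbation is essential to the known generalization guarantee for Free AT. Without it, the guarantee survives when projection or damping erases the past fast enough. When curvature outweighs this forgetting, the perturbation can record a constant fraction of the training set, and the trivial bound is tight.

These are worst-case results. The constant $c_0$ is small, and we make no claim that neural networks carry out this encoding. The exact threshold for $\rho=1$ and finite $s$ remains open, as does the case of equality in Corollary 2. We have not treated $\mathcal L_\infty$ attacks, and our example is not concave in $\delta$.

## References

- R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
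- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- K. Burdzy, Z.-Q. Chen, P. Jones. Synchronous couplings of reflected Brownian motions in smooth domains. Illinois J. Math., 2006.
- X. Cheng, K. Fu, F. Farnia. Stability and generalization in free adversarial training. TMLR, 2024.
- F. Farnia, A. Ozdaglar. Train simultaneously, generalize better: Stability of gradient-based minimax learners. ICML, 2021.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- X. Jia et al. Prior-guided adversarial initialization for fast adversarial training. ECCV, 2022.
- Y. Lei, Z. Yang, T. Yang, Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. ICML, 2021.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
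- L. Rice, E. Wong, J. Z. Kolter. Overfitting in adversarially robust deep learning. ICML, 2020.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.
- A. Shafahi et al. Adversarial training for free! NeurIPS, 2019.
- R. Tian, Y. Mao. Algorithmic stability based generalization bounds for adversarial training. ICLR, 2025.
- P. Vicol, J. Lorraine, F. Pedregosa, D. Duvenaud, R. Grosse. On implicit bias in overparameterized bilevel optimization. ICML, 2022.
- E. Wong, L. Rice, J. Z. Kolter. Fast is better than free: Revisiting adversarial training. ICLR, 2020.
- J. Xiao, Y. Fan, R. Sun, J. Wang, Z.-Q. Luo. Stability analysis and generalization bounds of adversarial training. NeurIPS, 2022.
- Y. Xing, Q. Song, G. Cheng. On the algorithmic stability of adversarial training. NeurIPS, 2021.

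## A Proofs of the Generalization Bounds

Put $x=\delta/\varepsilon$ and let $P$ be the projection onto the unit ball. An attack step is $x\gets P(x+au)$, where $u=u(w,x;z)$ is the normalized attack gradient. We call $\max\{1,\|\tilde x\|\}$ the *overshoot* of a point $\tilde x$, so that $P$ divides a point by its overshoot.

### A.1 Proof of Theorem 3

As Cheng et al. observe, Assumption 3 gives $u=P(\psi\nabla_\delta h)$. Hence
$$\|u(w,x;z)-u(w',x';z)\|\le\kappa\|x-x'\|+\psi\beta\|w-w'\|.\tag{5}$$
The first lemma is a form of the Dunkl–Williams inequality.

**Lemma 1.** *If $\tilde x,\tilde x'$ have overshoots $r,r'$, then $\|P\tilde x-P\tilde x'\|\le\|\tilde x-\tilde x'\|/\sqrt{rr'}$.*

*Proof.* Let $x=P\tilde x$ and $x'=P\tilde x'$. Then
$$\langle\tilde x-\tilde x',x-x'\rangle=\|x-x'\|^2+(r-1)\langle x,x-x'\rangle+(r'-1)\langle x',x'-x\rangle.$$
If $r>1$, then $\|x\|=1\ge\|x'\|$, so $\langle x,x-x'\rangle\ge\|x-x'\|^2/2$. The same holds with the roles exchanged. The right side is therefore at least $\frac{r+r'}2\|x-x'\|^2$. Apply Cauchy–Schwarz and the AM–GM inequality. ∎

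Let $\Lambda=\rho(1+a\kappa)^m$.

**Lemma 2 (Forgetting Lemma).** *Under either condition of Theorem 3, there is an integer $B=B(a,m,\rho,\kappa)$ with the following property. Freeze $w$. Run one slot from any starting point for $B$ mini-batches, with samples drawn independently from any distribution. The product $\Pi_B$ of the $mB$ overshoots satisfies $\Lambda^B\,\mathbb E[\Pi_B^{-1}]\le1/4$.*

*Proof.* If $\Lambda<1$, use $\Pi_B\ge1$. Now let $\rho=1$, so that $\Lambda\le e^{s\kappa}$.

Consider one mini-batch with sample $z$, iterates $x_0,\dots,x_m$ and overshoots $\tilde r_i\in[1,1+a]$. Put $\ell=\sum_i(\tilde r_i-1)$, so that $\Pi_1\ge1+\ell$. Each step satisfies
$$x_i-x_{i-1}=a\,u(w,x_{i-1};z)-(\tilde r_i-1)x_i.\tag{6}$$
With $u_z=u(w,0;z)$, summing (6) and using (5) gives
$$\|x_m-x_0-su_z\|\le s\kappa+\ell.\tag{7}$$

*Case 1: $s\le4$ and $\kappa\le\min\{1,s\}/16$.* We have
$$\kappa(9+5s+2s^2)\le s.\tag{8}$$
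This is immediate for $s\le1$. For $1\le s\le4$ it follows from $(2s-9)(s-1)\le0$.

Choose a unit vector $e$ with $\mathbb Eu_z=\|\mathbb Eu_z\|e$, and define
$$V(x)=V_0-\|x+e\|^2,\qquad V_0=8+5s+s^2.$$
Let $X=\|x_0+e+su_z\|\le2+s$. Since $\langle x_0+e,e\rangle\ge0$,
$$\mathbb EX^2\ge\|x_0+e\|^2+s^2.$$
By (7), the quantity $\bar X=(X-s\kappa)_+$ is at most $\|x_m+e\|+\ell$. Thus
$$\bar X^2-\|x_m+e\|^2\le\ell(4+s)\le\ell(V_0-\bar X^2).$$
This gives $V(x_m)\le(1+\ell)(V_0-\bar X^2)$, and so $V(x_m)/\Pi_1\le V_0-\bar X^2$.

Next, $\bar X^2\ge X^2-2s\kappa X\ge(1-s\kappa)X^2-s\kappa$. Taking expectations and using (8),
$$\mathbb E\big[V(x_m)/\Pi_1\big]\le(1-s\kappa)V(x_0)+s\kappa(9+5s+2s^2)-s^2\le(1-s\kappa)V(x_0).$$
Since $V_0/2\le V\le V_0$, iteration gives $\mathbb E\Pi_B^{-1}\le2(1-s\kappa)^B$. The claim follows from $e^{s\kappa}(1-s\kappa)<1$.

*Case 2: $s\ge4$ and $\kappa\le1/16$.* By (7), $\ell\ge s(1-\kappa)-2\ge7s/16$. Since $\log r\ge(r-1)/2$ on $[1,2]$, every mini-batch has $\Lambda/\Pi_1\le e^{s/16-7s/32}<1$.

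*Case 3: $\kappa\le1-7/\sqrt s$.* Let
$$F(x)=\frac{h(w,\varepsilon x;z)}{\varepsilon\min_{\delta\in\Delta}\|\nabla_\delta h(w,\delta;z)\|}.$$
Its gradient is $\kappa$-Lipschitz and has norm in $[1,1+2\kappa]\subset[1,3]$. So $F$ varies by at most 6 on the unit ball.

Put $\ell_i=\|x_i-x_{i-1}\|$. The projection inequality gives $a\langle u(w,x_{i-1};z),x_i-x_{i-1}\rangle\ge\ell_i^2$. Hence
$$F(x_i)-F(x_{i-1})\ge\ell_i^2/a-\kappa\ell_i^2/2\ge\ell_i^2/(2a).$$
Therefore $\sum_i\ell_i^2\le12a$ and $\sum_i\ell_i\le\sqrt{12s}$.

By (6), $1+a-\ell_i\le\tilde r_i\le1+a$, so $\log\tilde r_i\ge\log(1+a)-\ell_i$. Also $\log(1+a)-\log(1+a\kappa)\ge a(1-\kappa)/2$. Every mini-batch therefore has
$$\log(\Pi_1/\Lambda)\ge s(1-\kappa)/2-\sqrt{12s}\ge(3.5-\sqrt{12})\sqrt s>0.\qquad∎$$

**Completing the proof.** Couple the runs on $S$ and $S'$ by using the same indices. Condition on the differing index not being drawn in the first $t_*$ mini-batches. This excludes an event of probability at most $bt_*/n$, and the runs agree until that time.

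Let $d^w_k$ be the distance between the weights after $k$ inner steps, and put $\bar d_k=\max_{l\le k}\mathbb Ed^w_l$. For a fixed slot, let $d_k^\delta$ be the distance between its two perturbations $\delta$. Let $I_k$ indicate that the slot uses the differing index in the next step, so that $\mathbb EI_k\le1/n$. By Lemma 1 and (5), a step with overshoots $r,r'$ satisfies
$$d^\delta_{k+1}\le\frac{1+a\kappa}{\sqrt{rr'}}\,d^\delta_k+a\kappa\,d^w_k+2a\varepsilon I_k.\tag{9}$$
At the first step of a mini-batch, the first term has an additional factor $\rho$.

Divide the remaining time into blocks of $B$ mini-batches. Within a block the weights move by at most $BLc/t_*$. Compare the slot with a copy whose weights are frozen at the start of the block. By (5), their $mB$ overshoots differ by $O(1/t_*)$, uniformly over all samples.

The samples in the slot are independent of the past and uniform on the training set. Lemma 2 therefore gives a constant $t_1$ such that, for $t_*\ge t_1$, the actual overshoot products $\Pi,\Pi'$ of the block satisfy
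$$\Lambda^B\,\mathbb E\big[(\Pi\Pi')^{-1/2}\mid\text{past}\big]\le\tfrac12\Lambda^B\,\mathbb E\big[\Pi^{-1}+\Pi'^{-1}\mid\text{past}\big]\le\tfrac12.$$
Put $C_0=(1+a\kappa)^{mB}$ and $C_1=C_0Bs\max\{\kappa,2\}$. Unrolling (9) over a block from step $k_0$ to step $k_1$ gives
$$\mathbb Ed^\delta_{k_1}\le\tfrac12\mathbb Ed^\delta_{k_0}+C_1(\bar d_{k_1}+\varepsilon/n).$$
At intermediate steps the same bound holds with $C_0$ in place of $1/2$. Since $\bar d_k$ is nondecreasing, induction over blocks gives
$$\mathbb Ed_k^\delta\le(\Gamma-1)(\bar d_k+\varepsilon/n)\quad\text{for all }k,\qquad\Gamma:=1+(2C_0+1)C_1.$$

This holds for every slot. By Assumptions 1 and 2, a weight step of size $\alpha$ thus satisfies
$$\bar d_{k+1}\le(1+\alpha\beta\Gamma)\bar d_k+\alpha(\beta\Gamma\varepsilon+2L)/n.$$
With $C_2=\varepsilon+2L/(\beta\Gamma)$, the quantity $\bar d_k+C_2/n$ grows by a factor of at most $1+\alpha\beta\Gamma$ per step. Hence $\bar d_T\le C_2(K/t_*)^\lambda/n$.

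Finally, $h_{\max}$ is $L$-Lipschitz and takes values in $[0,1]$. The stability parameter is therefore at most
$$bt_*/n+LC_2(K/t_*)^\lambda/n.$$
Take $t_*=\max\{t_1,\lceil K^{\lambda/(\lambda+1)}\rceil\}$. If this exceeds $K$, use (1). ∎

### A.2 Proof of Theorem 4

The distribution is uniform on $\{1,\dots,M\}$. We write $x=(y,\mu)$, where $y\in\mathbb R^M$ has basis $(e_z)$ and $\mu=(v,p)$ consists of two memory blocks. The block $v$ records the sample sequence, and $p$ holds the finished record. The set $W$ is a unit ball.

Below, $C$ denotes constants depending only on the parameters fixed in the theorem. Fix $\zeta\in(0,1/2]$ with
$$(1+\zeta)(\kappa_++\zeta)<\kappa.\tag{10}$$
We will choose a large integer $N$, then a large integer $D$ and a small $\eta>0$, and then a small $\gamma>0$. None of them depends on $n$ or $K$.

#### Histories and codewords

Put $\theta=\varphi_m$ and $\nu=\nu_m$. In (2), the ratio $\nu_i/\varphi_i$ increases strictly and the norm $\|(\varphi_i,\nu_i)\|$ does not decrease. Hence $\nu_0<\dots<\nu_m$. Also $\theta\le\varphi_i\le1$.

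Call a point $x$ of the unit ball *regular* if $\|x\|=1$. When $\rho^2+s^2\le1$, call every point regular. Suppose a mini-batch has constant direction $e_z$ and inherits a regular point $x\perp e_z$. Then its iterates are $\varphi_ix+\nu_ie_z$, its overshoots are the $r_i$ of (2), and its endpoint is regular. If $\rho^2+s^2>1$, then $r_m>1$.

Now start from $0$ and process distinct samples $z$, each with constant direction $e_z$. The squared norm evolves by $q\mapsto\min\{1,\rho^2q+s^2\}$, so the state becomes regular after finitely many mini-batches. From then on, each mini-batch multiplies the old coordinates by $\theta$ and creates a coordinate equal to $\nu$.

Fix $t_0\ge1$ so that after $t_0$ mini-batches the state is regular and has no coordinate above $\nu$. We call these mini-batches the *warm-up*, and the resulting vector $o\in\mathbb R^M$ a *root*. A root has exactly $t_0$ nonzero coordinates, all positive. All roots are permutations of one another.

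Set
$$Z=\lceil14E_0(t_0+D)\rceil,\qquad J=\lfloor K/Z\rfloor,\qquad\tau=\frac{\gamma c}{12bZ},\qquad M=\Big\lceil\frac{32n}{\tau^2}\Big\rceil,\qquad\iota=\min\Big\{\frac1{4N},\frac{\tau^2}2\Big\}.$$
We take $K_0=Zt_0$ and require $\gamma c\le1/2$. Then $J\ge t_0$, $K/(2Z)\le J\le K/3$, and $\tau\le1$.

A *history* of depth $t\le2J$ is a tuple $H=(o;z_1,\dots,z_t)$ such that:

- $o$ is a root, and no $z_j$ lies in its support;
- $z_j\ne z_k$ whenever $0<|j-k|\le D$.

There are $\exp(O(n\log n))$ histories. Random sign vectors and Hoeffding's inequality provide unit vectors $\xi_H$, in dimension $O(n\log n)$, with $|\langle\xi_H,\xi_{H'}\rangle|\le\iota$ for $H\neq H'$. Each of $v,p,w$ lies in a copy of this space.

The *window* of $H$ is the set of its prefixes of depths $\max\{1,t-N+1\},\dots,t$. Define
$$U(H)=\sum_{G\text{ in the window of }H}\xi_G,\qquad Y(H)=\theta^to+\nu\sum_{j=1}^t\theta^{t-j}e_{z_j}.$$
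Let $\Xi(H)$ be the codeword of the depth-$J$ prefix of $H$ if $t\ge J$, and $0$ otherwise. Writing $Hz$ for $H$ extended by $z$, we have $\|U(H)\|\le\sqrt{2N}$ and $\|U(Hz)-U(H)\|\le2$.

#### The prescribed trajectories

We first define the trajectories and then build a loss that produces them. Let $\sigma_i=(1+a\kappa_+)^i\varphi_i$. By (2) and (3),
$$\sigma_0=\rho,\qquad\sigma_m=1,\qquad r_{i+1}\sigma_{i+1}=(1+a\kappa_+)\sigma_i.\tag{11}$$
For each history $Hz$, define the targets
$$y_i^*=\varphi_iY(H)+\nu_ie_z,\qquad\mu_i^*=\begin{cases}\eta\,(\sigma_iU(H),\ \rho\,\Xi(H)),&0\le i<m,\\ \eta\,(U(Hz),\ \Xi(Hz)),&i=m.\end{cases}$$
Set $x(o)=(o,0)$. Given $x(H)$, define the points $x_i=x_i(H,z)=(y_i,\mu_i)$ by $x_0=\rho\,x(H)$ and
$$g_i=\frac{r_{i+1}\mu^*_{i+1}-\mu_i}a,\qquad x_{i+1}=P\Big(x_i+a\frac{(e_z,g_i)}{\sqrt{1+\|g_i\|^2}}\Big).\tag{12}$$
Put $x(Hz)=x_m$. We call the points $x_i(H,z)$ with $0\le i<m$ the *$z$-sites*.

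**Lemma 3 (Tracking Lemma).** *Fix $N$ and $\omega>0$. If $D$ is large enough and $\eta$ is small enough, then for every history $Hz$ and $0\le i\le m$,*
$$\|y_i-y_i^*\|\le\omega,\qquad\|\mu_i-\mu_i^*\|\le\rho\eta/8.$$

*Proof.* All memory targets have norm at most $C\eta\sqrt N$. Whenever the memory bound holds at step $i$, we thus have $\|g_i\|\le\bar g:=C\eta\sqrt N$. Fix $\theta'\in(\theta,1)$ and put $\omega_0=2\theta'^D+s\bar g$, which can be made arbitrarily small.

We prove the memory bound by induction on depth, together with two further claims: $x(Hz)$ is regular, and the overshoots $\tilde r_i$ in (12) satisfy $|\tilde r_i-r_i|\le\omega_0$. For small $\omega_0$, the last claim implies $\rho/(\tilde r_1\cdots\tilde r_m)\le\theta'$.

The sample $z$ is absent from the root and from the last $D$ entries of $H$. The coordinate of $x(H)$ along $e_z$ is therefore at most $\theta'^D$ in absolute value. Deleting it, and renormalizing if necessary, gives a regular point $x^\circ\perp e_z$ within $2\theta'^D$ of $x(H)$.

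The memory bound at $i=0$ is inherited from $H$. Suppose it holds up to step $i$. The directions used so far are then within $\bar g$ of $e_z$. Compare with the mini-batch that inherits $x^\circ$ and has constant direction $e_z$. Since $P$ is nonexpansive,
$$|\tilde r_{i+1}-r_{i+1}|\le\omega_0,\qquad\|x_{i+1}-\varphi_{i+1}x(H)-\nu_{i+1}e_z\|\le2\omega_0.\tag{13}$$
By (12),
$$\tilde r_{i+1}\mu_{i+1}=r_{i+1}\mu^*_{i+1}-a\big(1-(1+\|g_i\|^2)^{-1/2}\big)g_i.$$
Hence $\|\mu_{i+1}-\mu^*_{i+1}\|\le C\omega_0\eta\sqrt N+\bar g^3$. This is at most $\rho\eta/8$ when $\omega_0$ and $\eta$ are small.

If $\rho^2+s^2>1$, then $\tilde r_m\ge r_m-\omega_0>1$, so $x(Hz)$ is regular. This closes the induction.

For the bound on $y$, let $\mathrm{err}(H)$ be the distance from the $y$-part of $x(H)$ to $Y(H)$. It vanishes at roots, and (13) gives $\mathrm{err}(Hz)\le\theta\,\mathrm{err}(H)+2\omega_0$. Thus $\|y_i-y_i^*\|\le2\omega_0/(1-\theta)+2\omega_0\le\omega$. ∎

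Let $\sigma=\min_i\sigma_i$ and $\varrho=\sigma\eta\sqrt N/10$. Let $c_1$ be $\theta^{t_0+1}/2$ times the smallest positive coordinate of a root.

**Lemma 4 (Separation Lemma).** *Fix $N\ge\sigma^{-2}$. If $D$ is large enough and $\eta$ is small enough, then:*

1. *Sites $x_i(H,z)$ and $x_{i'}(H',z)$ with $(H,i)\ne(H',i')$ are at distance at least $3\varrho$.*
2. *Every point within $\varrho$ of a $z$-site has at least $t_0$ coordinates in $y$, other than the $z$-th, that are at least $c_1$.*

*Proof.* Take $D\ge\max\{N,t_0\}$. Suppose first that $i=i'$, that the windows are disjoint, and that one history has depth at least $N$. Then $U(H)-U(H')$ is a signed sum of $k\in[N,2N]$ distinct codewords. Its squared norm is at least $k-k^2\iota\ge N/2$. By Lemma 3, the $v$-parts of the sites differ by at least $\sigma\eta\sqrt{N/2}-\eta/4\ge3\varrho$.

In the three remaining cases, we show that the $y$-targets differ by at least some $d_N>0$ that is independent of $n$, $K$, $\eta$ and all large $D$. When $i=i'$ it suffices to separate $Y(H)$ from $Y(H')$, since $\varphi_i\ge\theta$.

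*(a) $i\ne i'$.* The $z$-coordinates of the targets are within $\theta^D/(1-\theta)$ of the distinct numbers $\nu_i$ and $\nu_{i'}$.

*(b) $i=i'$ and both depths are below $N$.* Such histories have no repeated sample, and $Y(H)$ determines $H$. Indeed, its support has size $t_0+t$. Its $t$ largest coordinates are $\nu,\nu\theta,\dots,\nu\theta^{t-1}$, and they identify $z_t,\dots,z_1$. The remainder is $\theta^to$. All coordinates lie in a finite set depending only on $N$ and the fixed parameters. Distinct vectors of this kind are therefore uniformly separated.

*(c) $i=i'$ and the windows share a prefix $G$.* Both histories extend $G$ by fewer than $N$ entries. Define the age of a sample as the number of entries after its last occurrence, or $\infty$ if it does not occur. Outside the support of the common root, each coordinate of $Y$ is within $\theta^D/(1-\theta)$ of $\nu\theta^{\rm age}$.

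Some sample has age below $N$ in $H$ and a different age in $H'$. If the depths differ, take the last sample of $G$. Otherwise, take an entry of $H$ at a position where the histories differ. The corresponding coordinates differ by at least $\nu\theta^{N-1}(1-\theta)-2\theta^D/(1-\theta)$.

Part 1 now follows from Lemma 3, on taking $\omega\le d_N/4$ and $3\varrho\le d_N/2$.

For part 2, use the last $t_0$ entries of $H$ if its depth is at least $t_0$, and the support of its root otherwise. These $t_0$ samples are distinct and differ from $z$. Their coordinates in $y_i^*$ are at least $2c_1$. Take $\omega+\varrho\le c_1$. ∎

#### The loss

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. At a site with memory $\mu_i=(v_i,p_i)$, put $\tilde g_i=g_i-(\kappa_+v_i,0)$. Define
$$f_z(x)=\langle e_z,y\rangle+\frac{\kappa_+}2\|v\|^2,\qquad F_z(x)=\sum_{z\text{-sites }x_i}\langle\tilde g_i,\mu-\mu_i\rangle\,\chi\Big(\frac{\|x-x_i\|}\varrho\Big).$$
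By Lemma 4, the summands have disjoint supports, and $\nabla(f_z+F_z)=(e_z,g_i)$ at each $z$-site.

The key estimate is $\|\tilde g_i\|\le C\eta$, with $C$ independent of $N$. For the $p$-part this is immediate. For the $v$-part, Lemma 3 shows that $a\tilde g_i$ is within $C\eta$ of
$$r_{i+1}v^*_{i+1}-(1+a\kappa_+)v_i^*.$$
By (11), this vector is $0$ for $i<m-1$ and equals $r_m\eta\,(U(Hz)-U(H))$ for $i=m-1$. This proves the estimate. It follows that
$$|F_z|\le C\eta\varrho,\qquad\|\nabla F_z\|\le C\eta,\qquad\|\nabla^2F_z\|\le C\eta/\varrho\le C/\sqrt N.$$
Choose $N$ so that the last bound is at most $\zeta$. Then choose $D$ and $\eta$ so that Lemmas 3 and 4 hold, $\|\nabla F_z\|\le\zeta/2$, and $|F_z|\le\min\{\zeta/2,c_1^2/4\}$.

Let $\mathcal L$ be the set of histories of depth $J$. Write $z\in G$ if $z$ is one of the $J$ entries of $G\in\mathcal L$. Define
$$Q(p)=\sum_{G\in\mathcal L}\chi\Big(\frac{2\|p-\rho\eta\xi_G\|}{\rho\eta}\Big)\xi_G,\qquad\Phi_z(w)=\frac12\sum_{G\in\mathcal L:\,z\notin G}\big(\langle w,\xi_G\rangle-\tau\big)_+^2.$$
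The loss is
$$h(w,\varepsilon x;z)=\frac12+\frac{(1+\zeta)\varepsilon}\psi\big(f_z(x)+F_z(x)\big)+\gamma\Big(\frac{\|w\|^2}2-\langle w,Q(p)\rangle+\Phi_z(w)\Big).\tag{14}$$

**Lemma 5.** *For a small enough constant $\gamma$, the loss (14) satisfies Assumptions 1–3 and is $\gamma$-strongly convex in $w$. Every maximizer over $\delta$ has $p=0$, and*
$$h_{\max}(w;z)=h_0+\gamma\big(\|w\|^2/2+\Phi_z(w)\big),\tag{15}$$
*where $h_0$ depends on neither $w$ nor $z$.*

*Proof.* Suppose that $k$ codewords have inner product at least $\tau$ with some $w\in W$. Then $k\tau\le\sqrt{k+k^2\iota}$, so $k\le2/\tau^2$. Their Gram matrix has norm at most $1+k\iota\le2$. Thus $\Phi_z$ is convex and 2-smooth on $W$, and it vanishes near $0$.

The summands of $Q$ have disjoint supports. Hence $\|Q\|\le1$, and the first two derivatives of $Q$ are bounded in terms of $\rho\eta$. The last term of (14) therefore has value, gradient and smoothness constant $O(\gamma)$, uniformly in $n$, $K$ and $\tau$.

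By (4) and (10), the middle term has absolute value at most $2/5$, Lipschitz constant at most $3L/4$, and smoothness constant at most $(1+\zeta)(\kappa_++\zeta)/(\varepsilon\psi)<\beta$. Assumptions 1 and 2 follow for small $\gamma$. The derivative of $h$ in $\delta$ along $e_z$ is at least $(1+\zeta)(1-\zeta/2)/\psi\ge1/\psi$, which gives Assumption 3.

Let $f^*$ be the maximum of $f_z$ on the unit ball. It is independent of $z$. Let $\vartheta$ be the norm of the part of $x$ outside the coordinate $e_z$ and the block $v$. Moving that squared norm into the coordinate $e_z$, with a positive sign, raises $f_z$ by at least $\vartheta^2/2$. Hence $f_z\le f^*-\vartheta^2/2$.

Where $F_z\ne0$, Lemma 4 gives $\vartheta\ge c_1$, so $|F_z|\le\vartheta^2/4$. Where $Q\ne0$, we have $\vartheta\ge\rho\eta/2$. So $\gamma|\langle w,Q\rangle|\le\varepsilon\vartheta^2/(8\psi)$, provided that $\gamma\le\varepsilon\rho^2\eta^2/(32\psi)$. All maximizers therefore have $\vartheta=0$, and (15) follows. ∎

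By (15), every adversarial loss is smooth, strongly convex and minimized at $0$, where it equals $h_0$. The gradient used by vanilla AT vanishes at $w=0$. That method therefore stays at $0$ and has zero gap.

#### The run of $A_\rho$

A warm-up iterate for the sample $z$ has zero memory and at most $t_0-1$ nonzero coordinates besides the $z$-th. By Lemma 4, $F_z$ vanishes near it, and so does $Q$. The attack direction there is $e_z$.

By Lemma 3, $Q$ is constant and equal to $\Xi(H)$ near each site $x_i(H,z)$. The attack direction there is the one prescribed in (12), whatever the weights are. A slot therefore follows the prescribed trajectory as long as its samples form a warm-up followed by a history.

Let $\mathcal G$ be the event that the first $t_0+2J$ samples of slot 1 have this form, and that the first $J$ samples after the warm-up use at least $J/2$ distinct indices of $S$.

Two given draws in the slot have equal values with probability at most $1/n+1/M\le2/n$. At most $3J(t_0+D)$ pairs are required to differ. Among $J$ draws, the expected number of repeated indices is at most $J^2/(2n)$. The union bound and Markov's inequality give
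$$\Pr(\mathcal G^c)\le6J(t_0+D)/n+J/n\le7E_0(t_0+D)/Z\le1/2.$$

**Lemma 6 (Growth Lemma for the weights).** *In every run, each iterate has the form $w=\sum_{G\in\mathcal L}\pi_G\xi_G$ with $\pi_G\ge0$ and $\sum_G\pi_G\le1$. In particular, $w\in W$. On $\mathcal G$, the depth-$J$ history $G_*$ of slot 1 has final coefficient $\pi_{G_*}\ge2\tau$.*

*Proof.* The representation holds initially. Whenever it holds, $\iota\le\tau$ implies
$$(\langle w,\xi_G\rangle-\tau)_+\le\pi_G.\tag{16}$$
The average of $Q$ over the slots equals $\sum_Gq_G\xi_G$ with $q_G\ge0$ and $\sum_Gq_G\le1$. By (14) and (16), a weight step of size $\alpha$ produces coefficients with
$$(1-2\alpha\gamma)\pi_G+\alpha\gamma q_G\le\pi_G^{\rm new}\le(1-\alpha\gamma)\pi_G+\alpha\gamma q_G.$$
Since $2\alpha\gamma\le1$, the representation is preserved.

On $\mathcal G$ we have $q_{G_*}\ge1/b$ throughout mini-batches $t_0+J+1,\dots,t_0+2J$. Each of these $mJ$ steps has size at least $c/(3mJ)$. Together they add at least $\gamma c/(3b)$ to $\pi_{G_*}$. Each addition is subsequently multiplied by at least
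$$\prod_{t=J+1}^K\Big(1-\frac{2\gamma c}{mt}\Big)^m\ge\prod_{t=J+1}^K\Big(1-\frac1t\Big)=\frac JK\ge\frac1{2Z}.$$
The final coefficient is thus at least $\gamma c/(6bZ)=2\tau$. ∎

**Completing the proof.** By (15), the final weights satisfy
$$R(w)-R_S(w)=\frac\gamma2\sum_{G\in\mathcal L}\big(\langle w,\xi_G\rangle-\tau\big)_+^2\Big(\Pr_{z\sim S}[z\in G]-\Pr_{z\sim\mathcal D}[z\in G]\Big).$$
By (16), the squared factors sum to at most 1. Each population probability is at most $J/M$.

On $\mathcal G$ we have $\langle w,\xi_{G_*}\rangle\ge2\tau-\iota\ge3\tau/2$, and the empirical probability for $G_*$ is at least $J/(2n)$. Therefore
$$\mathcal E_{\rm gen}(A_\rho)\ge\frac\gamma2\Big(\frac12\cdot\frac{\tau^2}4\cdot\frac J{2n}-\frac JM\Big)\ge\frac{\gamma\tau^2J}{64n}\ge\frac{\gamma\tau^2}{128Z}\cdot\frac Kn.\qquad∎$$

### A.3 Proofs of the Corollaries

For $\rho=1$, equation (3) reads $1+a\kappa_+=(r_1\cdots r_m)^{1/m}$. Since $\varphi_{i-1}>0$, each $r_i$ is less than $1+a$, so $\kappa_+<1$.

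Also $r_i^2=1+2a\nu_{i-1}+a^2$ and $\nu_{i-1}\le(i-1)a$. Hence $r_i\le1+(2i-1)a^2/2$. The AM–GM inequality gives $1+a\kappa_+\le1+ma^2/2$, that is, $\kappa_+\le s/2$. Corollary 1 now follows from Theorems 3 and 4.

If $\rho^2+s^2\le1$, then every $r_i$ equals 1 and $\varphi_m=\rho$. The condition $\kappa>\kappa_+$ becomes $\rho(1+a\kappa)^m>1$. Corollary 2 follows from Theorem 4 and the second condition of Theorem 3. ∎
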